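\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\edyn}{\varepsilon_{\mathrm{dyn}}}
\newcommand{\est}{\varepsilon_{\mathrm{st}}}

\begin{document}

\title{The exact disturbance threshold for early termination of the distributed biased min-consensus protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a prescribed-time gain and disturbed edge weights, the distributed biased min-consensus (DBMC) protocol has to be stopped before its deadline to keep the gain finite. Huang, Zhou and Mo gave a sufficient condition for the stopped protocol to return shortest paths and left its tightening open. We determine the exact threshold for every directed graph in which all nodes reach a source, with arbitrary interval bounds on the individual edges. It is given by the sign of a minimax margin, which has a closed form when shortest paths are unique. A positive margin yields an explicit termination time for any initial values of the non-source states. With a negative margin, each sufficiently late termination time fails for some disturbance. Only a zero margin is left undecided. For overestimated initial states, we also find exactly which termination times are safe on all graphs with a given effective diameter $\mathcal D$ and path length gap. Finally, under a common symmetric bound, time variation reduces the tolerable amplitude by a factor of at most $O(\sqrt{\mathcal D})$. This order is attained on undirected hop-count trees with one source, where the threshold is asymptotic to $\sqrt{\pi/(8\mathcal D)}$ and the earlier condition allows $1/\mathcal D$.
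\end{abstract}

\section{Introduction}
Many networks need shortest paths to a set of sources although no node knows the whole graph. The distributed biased min-consensus (DBMC) protocol of Zhang and Li~\cite{ZL} meets this need with a continuous-time form of the Bellman--Ford iteration. Each node moves its distance estimate towards the best value offered by a neighbor, and that neighbor serves as its next hop.

The stability of DBMC is well understood. Global asymptotic stability was proved in~\cite{ZL}, regional exponential stability in~\cite{MY}, and exponential input-to-state stability in~\cite{MWLY}. In discrete time, error bounds under persistent perturbations are known for synchronous~\cite{MDB} and asynchronous~\cite{MBD} updates. Convergence by a prescribed deadline was obtained in~\cite{MWLY} with a gain that diverges at the deadline. More recently, Mo, Qin and Dasgupta~\cite{MQD} used a nonlinear feedback to remove both this singularity and the need for overestimated initial states. Their theorems concern undisturbed weights.

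For disturbed weights, the closest work is that of Huang, Zhou and Mo~\cite{HZM}, who proposed stopping the protocol of~\cite{MWLY} early. Their main theorem states that all next hops are correct at an explicit time if the initial states are overestimated and the disturbance is small compared with the path length gap divided by the effective diameter. They note that this may be conservative and ask for tighter conditions, particularly on structured graphs. We know of no later improvement.

The argument of~\cite{HZM} bounds each state error separately. The choice of a next hop, however, depends only on differences of errors. A disturbance on an edge shared by two competing routes enters both errors, with different delays, and partly cancels. We compute this cancellation exactly. With $L$ denoting the largest number of edges on a shortest path, the results are as follows.
\begin{itemize}
\item Theorem~\ref{thm:main} gives a condition for all sufficiently late termination times to be safe. It is necessary and sufficient on each graph, apart from the case of equality, and does not need overestimated initial states. It contains the main theorem of~\cite{HZM}. Theorem~\ref{thm:closed} puts the condition in closed form when shortest paths are unique.
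\item Theorem~\ref{thm:class} finds all termination times that can be guaranteed from $L$, the gap, uniform disturbance bounds and a bound on nonnegative initial errors.
\item Theorems~\ref{thm:sqrt} and~\ref{thm:tight} treat a common symmetric bound. If constant disturbances are tolerated up to amplitude $\est$, then time-varying ones are tolerated at least up to order $\est/\sqrt L$, and at least up to order $\sqrt{\est/L}$ in hop-count networks. Both orders are attained.
\end{itemize}

Several of our tools are adapted from elsewhere. Testing constraints against the set of states reachable by a disturbance is standard for linear systems~\cite{KG}. Our flows are a form of the occupation measures of Markov decision theory~\cite{Put}, and $\est$ is a stability radius of the kind studied in~\cite{CW}. The random-walk argument for Lemma~\ref{lem:speed} follows work on Krasnosel'skii--Mann iterations~\cite{CSV,BCP}.

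Section~\ref{sec:pre} sets up the problem, Section~\ref{sec:main} contains the results, Section~\ref{sec:num} evaluates them on two examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Graph Theory}
Let $G=(V,E)$ be a finite directed graph without self-loops, with weights $w_{ij}>0$ and out-neighbor sets $\mathcal N_i$. The nodes are split into nonempty sets $S_1$ of sources and $S_2$ of non-sources. Edges leaving a source play no role and are discarded. We call $G$ a \emph{hop-count} graph if all weights equal $1$. In an undirected graph, each link counts as two directed edges.

\begin{assumption}\label{ass:graph}
Some source can be reached from every node.
\end{assumption}

Let $p_i$ be the distance from $i$ to $S_1$. A \emph{shortest path of $i$} is a path of length $p_i$ from $i$ to $S_1$.

\begin{definition}
The slack of an edge $(i,j)$ is $r_{ij}=w_{ij}+p_j-p_i\ge0$. If $r_{ij}=0$, the edge is \emph{true} and $j$ is a true parent of $i$. Otherwise the edge is \emph{false}. We write $\mathcal P_i$ for the set of true parents of $i$, and $E_0$, $E_1$ for the sets of true and false edges.
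\end{definition}

Let $d_i$ be the largest number of edges on a shortest path of $i$, and let $L=\max_i d_i$. The effective diameter of~\cite{HZM} is $\mathcal D(G)=L+1$. Note that $d_k\le d_i-1$ for $k\in\mathcal P_i$.

We assume $E_1\neq\emptyset$, since otherwise no node can choose wrongly. The \emph{gap} is $\zeta=\min_{E_1}r_{ij}$. In~\cite{HZM} the gap is described through second shortest paths, and it enters the proofs as the inequality $r_{ij}\ge\zeta$ on $E_1$.

\begin{definition}
A \emph{detour} of a false edge $(i,j)$ consists of that edge followed by a shortest path of $j$.
\end{definition}

A detour may return to $i$, but it repeats no edge. We identify paths and detours with their edge sets, and use the letter $c$ for a generic edge.

\subsection{Problem Statement}
The disturbed protocol of~\cite{HZM} keeps $x_i\equiv0$ for $i\in S_1$. For $i\in S_2$ and $0\le t<T_s$ it reads
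\begin{equation}
\dot x_i=-\eta(t)\Big(x_i-\min_{j\in\mathcal N_i}\{x_j+w_{ij}+u_{ij}(t)\}\Big),
\label{eq:dbmc}
\end{equation}
where $\eta(t)=\gamma+(2+2h)/(T_s-t)$, $\gamma>0$ and $h>-1/2$.

\begin{assumption}\label{ass:dist}
Each $u_{ij}$ is continuous and takes values in $[-u^-_{ij},u^+_{ij}]$, for given $u^\pm_{ij}\ge0$.
\end{assumption}

All such disturbances are called \emph{admissible}. In particular, $u_{ij}$ and $u_{ji}$ may differ. We write $u^\pm$ for upper bounds on all $u^\pm_{ij}$. With $e_i=x_i-p_i$ and $(a)_+=\max\{a,0\}$, put
\[
\chi^+=\max_i\,(e_i(0))_+,\qquad \chi^-=\max_i\,(-e_i(0))_+ .
\]
The initial state is \emph{overestimated} if $\chi^-=0$.

\begin{definition}[\cite{HZM}]
The minimizers $j$ in~\eqref{eq:dbmc} are the current parents of $i$. The protocol is \emph{correct at $t_s$} if at that time all current parents of all $i\in S_2$ are true parents.
\end{definition}

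We recall the result to be improved. Suppose that $\chi^-=0$ and $u^-_{ij}<w_{ij}$. Let $G^-$ be $G$ with weights $w_{ij}-u^-_{ij}$, and put
\begin{align*}
u_g&=\max\{(\mathcal D(G^-)-1)u^-,\,Lu^+\},\\
m_0&=(\zeta-u^--u^+)/2-u_g .
\end{align*}
Theorem~3 of~\cite{HZM} gives correctness at $t_s$ if $m_0>0$ and, for some $q>1$,
\begin{equation}
\chi^+\frac{q^L-1}{q-1}\Big(\frac{T_s-t_s}{T_s}\Big)^{(2+2h)(1-1/q)}\le m_0 .
\label{eq:old}
\end{equation}

\section{Main Results}\label{sec:main}
Assumptions~\ref{ass:graph} and~\ref{ass:dist} are in force from now on. Proofs that do not follow their statements are in the Appendix.

We remove the gain by the usual change of time
\[
\tau(t)=\int_0^t\eta(s)\dd s=\gamma t+(2+2h)\ln\frac{T_s}{T_s-t},
\]
which maps $[0,T_s)$ onto $[0,\infty)$. Put $\tau_s=\tau(t_s)$. All signals are regarded as functions of $\tau$, and a prime denotes $\mathrm d/\mathrm d\tau$. Then
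\begin{equation}
e_i'=-e_i+\min_{j\in\mathcal N_i}\{e_j+r_{ij}+u_{ij}\},\qquad i\in S_2 .
\label{eq:e}
\end{equation}
The right side is Lipschitz in $e$ and nondecreasing in $e_j$ for $j\ne i$. Systems of this kind obey the comparison principle~\cite{Wal}: a subsolution that starts below a supersolution stays below it. Adding a positive constant to all non-source entries of a solution gives a supersolution. Hence the $\ell_\infty$ distance between two solutions with the same disturbance never increases.

Let $\Gamma_n=\xi_1+\dots+\xi_n$, where the $\xi_k$ are independent exponential random variables of mean $1$. Define
\[
\Pi_n(\tau)=\PP(\Gamma_n>\tau)=e^{-\tau}\sum_{k=0}^{n-1}\frac{\tau^k}{k!},\qquad \Pi_0=0 .
\]
For $n\ge1$ we have $\Pi_n'=-\Pi_n+\Pi_{n-1}$, and $\Gamma_n$ has density $\varrho_n(s)=-\Pi_n'(s)=e^{-s}s^{n-1}/(n-1)!$.

\subsection{Relative Error Bounds under Bounded Disturbances}
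We compare~\eqref{eq:e} with a reference system that has the same disturbance but uses true edges only. Let $z(0)=0$, let $z_i\equiv0$ on $S_1$, and for $i\in S_2$ let
\begin{equation}
z_i'=-z_i+y_i,\qquad y_i=\min_{k\in\mathcal P_i}\{z_k+u_{ik}\}.
\label{eq:z}
\end{equation}
The advantage that the disturbance gives to an edge $(i,j)$ is
\[
A_{ij}(\tau)=y_i(\tau)-z_j(\tau)-u_{ij}(\tau).
\]
The first lemma shows that $e$ tracks $z$ while the advantage of each false edge stays below its slack. Its upper bound is a relative version of~\cite[Lemma~1]{HZM}.

\begin{lemma}\label{lem:track}
Let $m>0$ and $\kappa=L\lceil\chi^-/m\rceil$. Suppose that $A_{ij}\le r_{ij}-m$ on $[0,\tau_s]$ for all $(i,j)\in E_1$. Then on this interval
\begin{equation}
-\chi^-\Pi_\kappa\le e_i-z_i\le\chi^+\Pi_{d_i},\qquad i\in V .
\label{eq:track}
\end{equation}
Moreover, the protocol is correct at $t_s$ if
\begin{equation}
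\chi^+\Pi_{L-1}(\tau_s)+\chi^-\Pi_\kappa(\tau_s)<m .
\label{eq:time}
\end{equation}
\end{lemma}

To find the largest possible advantage, we need a description of how past disturbances reach a node.

\begin{definition}\label{def:flow}
Let $\alpha$ be a probability vector on $V$. A \emph{flow from $\alpha$} is a family $f=(f_c)_{c\in E_0}$ of nonnegative integrable functions on $[0,\infty)$ such that $\sum_{l\in\mathcal P_k}f_{kl}=\nu_k$ almost everywhere for each $k\in S_2$, where
\[
\nu_k(s)=\alpha_ke^{-s}+\int_0^s e^{\sigma-s}\sum_{n:\,k\in\mathcal P_n}f_{nk}(\sigma)\dd\sigma .
\]
A flow from a node $j$ is a flow from the point mass at $j$.
\end{definition}

One may picture a particle that waits an exponential time at each node and then moves to a true parent of its choice. Then $f_c(s)$ is the rate at which it crosses $c$ at time $s$.

For a false edge $(i,j)$, let $g$ range over flows from $j$, $\alpha$ over probability vectors supported on $\mathcal P_i$, and $f$ over flows from $\alpha$. Define
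\begin{equation}
M_{ij}=u^-_{ij}+\sup_g\,\inf_{\alpha,f}\,C(\alpha,f,g),
\label{eq:M}
\end{equation}
where
\begin{multline*}
C(\alpha,f,g)=\sum_{k\in\mathcal P_i}\alpha_ku^+_{ik}\\
+\sum_{c\in E_0}\int_0^\infty\!\big[u_c^+(f_c-g_c)_++u_c^-(g_c-f_c)_+\big]\dd s .
\end{multline*}
Thus $M_{ij}$ measures how closely the true routes of $i$ can imitate the routes of $j$, in position and in timing. It depends only on the graph and the disturbance bounds.

\begin{lemma}\label{lem:dual}
For $(i,j)\in E_1$, the supremum of $A_{ij}(\tau)$ over all $\tau\ge0$ and all admissible $u$ equals $M_{ij}$. The supremum is unchanged if we require $u(0)=0$.
\end{lemma}

\subsection{Exact Conditions for Early Termination}
We can now state the main theorem.

\begin{theorem}\label{thm:main}
Consider~\eqref{eq:dbmc} with arbitrary initial values on $S_2$, and define the margin
\[
m=\min_{(i,j)\in E_1}\,(r_{ij}-M_{ij}).
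\]
\begin{enumerate}
\item[(i)] If $m>0$, the protocol is correct for every admissible disturbance at every $t_s$ satisfying~\eqref{eq:time}, with $\kappa=L\lceil\chi^-/m\rceil$. All $t_s$ close enough to $T_s$ satisfy~\eqref{eq:time}.
\item[(ii)] If $m<0$, there is $t^*<T_s$ with the following property. For each $t_s\in[t^*,T_s)$, some admissible disturbance leaves a node with no true parent among its current parents at $t_s$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemmas~\ref{lem:track} and~\ref{lem:dual}, since $\Pi_n(\tau)\to0$ as $\tau\to\infty$.

For (ii), Lemma~\ref{lem:dual} gives a false edge $(i,j)$, a time $\tau_1$ and an admissible $\bar u$ with $\bar u(0)=0$ and $A_{ij}(\tau_1)>r_{ij}$. Let $\bar e$ solve~\eqref{eq:e} with disturbance $\bar u$ and $\bar e(0)=0$. Suppose every non-source node had a true current parent at all times in $[0,\tau_1]$. Then $\bar e$ would solve~\eqref{eq:z} there, so $\bar e=z$. But then $A_{ij}(\tau_1)>r_{ij}$ says that $i$ strictly prefers $j$ to all its true parents, a contradiction. Hence at some $\tau_0\le\tau_1$, some node prefers a false edge to all its true edges by an amount $\beta>0$.

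Now take the given initial state. For $u\equiv0$ we have $z\equiv0$, and Lemma~\ref{lem:track} applies with $\zeta$ in place of $m$. So there is $\tau_2$ after which the undisturbed solution satisfies $\|e\|_\infty<\beta/2$. Given $\tau_s\ge\tau_0+\tau_2$, use no disturbance until $\tau_s-\tau_0$ and the shifted copy of $\bar u$ afterwards. This disturbance is admissible, and $\|e(\tau_s)-\bar e(\tau_0)\|_\infty<\beta/2$. The same node therefore strictly prefers the same false edge at $\tau_s$.
\end{proof}

\begin{remark}
The tail bound of~\cite[Lemma~1]{LM} gives $\Pi_n(n+\sqrt{2n\lambda}+\lambda)\le e^{-\lambda}$ for $\lambda\ge0$. Let $m>0$, $\chi^-=0$ and $\lambda=\ln\max\{1,\chi^+/m\}$. Then~\eqref{eq:time} holds whenever
\[
\tau_s>\bar\tau:=L-1+\sqrt{2(L-1)\lambda}+\lambda ,
\]
and in particular whenever $t_s>T_s(1-e^{-\bar\tau/(2+2h)})$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main}(i) contains~\cite[Theorem~3]{HZM}. Assume the hypotheses of that theorem, and let $p^-$ be the distances in $G^-$. The constant vector $p^--p\le0$ is a subsolution of~\eqref{eq:z}, so $z_j\ge p_j^--p_j\ge-(\mathcal D(G^-)-1)u^-$. Likewise $z_k\le d_ku^+$, so $y_i\le Lu^+$. By Lemma~\ref{lem:dual}, $M_{ij}\le2u_g+u^-$, and hence $m\ge2m_0$. Since $\tau^k/k!\le q^ke^{\tau/q}$, inequality~\eqref{eq:old} gives $\chi^+\Pi_L(\tau_s)\le m_0$, which implies~\eqref{eq:time}.
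\end{remark}

A designer may know only a few parameters of the network. The next theorem gives all termination times that are safe in that case. Put $\Lambda_d=\sum_{k=1}^d(1-\Pi_k)$. This function is nondecreasing in $d$ and in $\tau$, and tends to $d$ as $\tau\to\infty$.

\begin{theorem}\label{thm:class}
Fix $L\ge1$, $\zeta>0$, $u^\pm\ge0$, $\chi_0\ge0$ and $t_s\in[0,T_s)$. The following are equivalent.
\begin{enumerate}
\item[(a)] The protocol is correct at $t_s$ on every graph with $\mathcal D(G)=L+1$ and gap $\zeta$, for all continuous disturbances with values in $[-u^-,u^+]$ and all initial errors in $[0,\chi_0]$.
\item[(b)] At $\tau=\tau_s$,
\begin{equation}
\chi_0\Pi_{L-1}+u^+(1+\Lambda_{L-1})+u^-(1+\Lambda_L)<\zeta .
\label{eq:class}
\end{equation}
\end{enumerate}
In particular, (a) holds for all $t_s$ near $T_s$ if $Lu^++(L+1)u^-<\zeta$, and fails for all $t_s$ near $T_s$ if $Lu^++(L+1)u^->\zeta$.
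\end{theorem}

\begin{proof}
For $d\ge1$ we have $\Lambda_d'=-\Lambda_d+\Lambda_{d-1}+1$ and $\Lambda_d(0)=0$. By comparison, $-u^-\Lambda_{d_i}\le z_i\le u^+\Lambda_{d_i}$. So on $[0,\tau_s]$,
\begin{equation}
A_{ij}\le u^+(1+\Lambda_{L-1}(\tau_s))+u^-(1+\Lambda_L(\tau_s)).
\label{eq:crude}
\end{equation}
If (b) holds, apply Lemma~\ref{lem:track} with $m$ equal to $\zeta$ minus the right side of~\eqref{eq:crude}. This gives (a).

Conversely, fix $W>u^-$. Join nodes $i$ and $j$ to a source by separate directed chains of $L$ edges, with edge weights $2W$ and $W$ respectively. Add the edge $(i,j)$ with weight $LW+\zeta$, so that $r_{ij}=\zeta$. On the chain of $i$, use initial errors $\chi_0$ and disturbances $u^+$. On the chain of $j$, use initial errors $0$ and disturbances $-u^-$, and let $u_{ij}=-u^-$. For the true parent $k$ of $i$,
\[
e_k=\chi_0\Pi_{L-1}+u^+\Lambda_{L-1},\qquad e_j=-u^-\Lambda_L .
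\]
Node $j$ is a current parent of $i$ when $e_j+\zeta-u^-\le e_k+u^+$, that is, when~\eqref{eq:class} fails.
\end{proof}

\subsection{Thresholds under Structured Topologies}
When shortest paths are unique, the optimization in~\eqref{eq:M} disappears. For integers $a,b\ge0$ put
\[
\theta(a,b)=\max_{s\ge0}|\Pi_a(s)-\Pi_b(s)| .
\]
Then $\theta(a,a)=0$, and $\theta(0,b)=1$ for $b\ge1$. For $1\le a<b$ the maximum is attained where $s^{b-a}=(b-1)!/(a-1)!$.

\begin{theorem}\label{thm:closed}
Let $(i,j)$ be a false edge such that $i$ and $j$ each have only one shortest path. Let $P$ be the shortest path of $i$ and $Q$ the detour. Let $a_c$ and $b_c$ be the numbers of edges preceding $c$ on $P$ and on $Q$. Then
\begin{multline*}
M_{ij}=\sum_{c\in P\setminus Q}u_c^++\sum_{c\in Q\setminus P}u_c^-\\
+\sum_{c\in P\cap Q}(u_c^++u_c^-)\,\theta(a_c,b_c).
\end{multline*}
\end{theorem}

\begin{proof}
In~\eqref{eq:M} there is only one choice of $\alpha$, $f$ and $g$. It has $f_c=\varrho_{a_c}$ for $c\in P$ with $a_c\ge1$, and $g_c=\varrho_{b_c}$ for $c\in Q$ with $b_c\ge1$. All other components vanish. Each $\varrho_n$ has integral $1$, which accounts for the first two sums.

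For $1\le a<b$, the function $\varrho_a-\varrho_b=(\Pi_b-\Pi_a)'$ has integral zero and changes sign once. Its positive and negative parts therefore both have integral $\theta(a,b)$. Finally, the first edge $c$ of $P$ contributes $u_c^+$ through $\alpha$. If it lies on $Q$, it also contributes $u_c^-$ through $g_c$, in agreement with $\theta(0,b_c)=1$.
\end{proof}

A constant disturbance on a shared edge cancels in the limit, so the last sum is the cost of time variation. We now bound this cost on all graphs, including those with tied shortest paths.

For the rest of this section let $u_c^\pm=\varepsilon$ on every edge. Then $M_{ij}=\varepsilon\bar M_{ij}$, where $\bar M_{ij}$ is the value for $\varepsilon=1$. Given a false edge $(i,j)$, let $P$ range over the shortest paths of $i$ and $Q$ over the detours. Put $\Delta_{ij}=\max_Q\min_P|P\triangle Q|$, where $\triangle$ is the symmetric difference.

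\begin{definition}
The dynamic and static tolerances of $G$ are
\[
\edyn=\min_{E_1}\frac{r_{ij}}{\bar M_{ij}},\qquad
\est=\min_{E_1}\frac{r_{ij}}{\Delta_{ij}} .
\]
\end{definition}

Case (i) of Theorem~\ref{thm:main} holds for $\varepsilon<\edyn$, and case (ii) for $\varepsilon>\edyn$. To interpret $\est$, write $v(P)=\sum_{c\in P}v_c$ for $v\in\mathbb R^E$. Then
\begin{equation}
\max_{\|v\|_\infty\le\varepsilon}\Big[\min_Pv(P)-\min_Qv(Q)\Big]=\varepsilon\Delta_{ij}.
\label{eq:static}
\end{equation}
Indeed, $v(P)-v(Q)\le\varepsilon|P\triangle Q|$, with equality for all $P$ when $v=-\varepsilon$ on $Q$ and $v=\varepsilon$ elsewhere. So $\est$ is the least amplitude at which a constant disturbance makes some detour at least as short as all nominal shortest paths of its first node.

The link between the two tolerances is that $z$ changes slowly, although its size can approach $\varepsilon L$.

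\begin{lemma}\label{lem:speed}
If $|u_c|\le\varepsilon$ on all edges, then $|z_i'(\tau)|\le K:=4\varepsilon\sqrt{L/\pi}$ for all $i$ and $\tau$.
\end{lemma}

\begin{theorem}\label{thm:sqrt}
(i) Every graph satisfies
\[
\frac{\est}{1+4\sqrt{L/\pi}}\le\edyn\le\est .
\]
(ii) Every hop-count graph satisfies $\edyn\ge\frac18\sqrt{\est/L}$.
\end{theorem}

\begin{proof}[Proof of (i)]
Under a constant disturbance $v$, induction on $d_k$ shows that $z_k$ tends to the least $v$-weight of a shortest path of $k$. So $A_{ij}$ tends to the bracket in~\eqref{eq:static}, and Lemma~\ref{lem:dual} gives $\bar M_{ij}\ge\Delta_{ij}$.

For a general disturbance, fix $\tau$ and set $v_{kl}=u_{kl}(\tau)-z_k'(\tau)$ on every edge. By~\eqref{eq:z}, $z_k=\min_{l\in\mathcal P_k}\{z_l+v_{kl}\}$ at time $\tau$. Hence $A_{ij}(\tau)=z_i-z_j-v_{ij}$ is again the bracket in~\eqref{eq:static}. Lemma~\ref{lem:speed} gives $\|v\|_\infty\le\varepsilon+K$, so $M_{ij}\le(\varepsilon+K)\Delta_{ij}$.
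\end{proof}

The last theorem shows that both lower bounds are optimal up to constant factors. For Theorem~\ref{thm:sqrt}(i), the factor is asymptotically at most $\sqrt2$.

\begin{theorem}\label{thm:tight}
(i) Every undirected hop-count graph with $L\ge2$ satisfies
\[
\frac1{2L+1}\le\edyn\le\varepsilon_L:=\Big(1+\sum_{a=0}^{L-2}\theta(a,a+2)\Big)^{-1},
\]
and $\varepsilon_L\sim\sqrt{\pi/(8L)}$ as $L\to\infty$. With a single source, the cycle on $2L+1$ nodes attains the lower bound, while every tree attains the upper bound and has $\est=1$.

(ii) For all integers $1\le n\le\ell$, some directed hop-count graph has $L=n+\ell$, $\est=1/(2n+1)$ and $\edyn\le35\sqrt{\est/L}$.
\end{theorem}

\begin{proof}[Proof of (i)]
By~\eqref{eq:crude}, $\bar M_{ij}\le2L+1$, and $r_{ij}\ge1$ on false edges. On the odd cycle, the edge between the two farthest nodes has slack $1$, and Theorem~\ref{thm:closed} gives $\bar M_{ij}=2L+1$.

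In a tree, a false edge leads from a node $i$ with $1\le d_i\le L-1$ to a child $j$. Here $r_{ij}=\Delta_{ij}=2$, $P\subset Q$ and $b_c=a_c+2$. Theorem~\ref{thm:closed} gives $\bar M_{ij}=2+2\sum_{a<d_i}\theta(a,a+2)$. The case $d_i=L-1$ occurs, so $\edyn=\varepsilon_L$.

In any undirected hop-count graph, take $j$ with $p_j=L$ and $i\in\mathcal P_j$. Then $(i,j)$ is false with slack $2$. If the disturbance on each true edge $(k,l)$ depends only on $p_k$ and on time, then $z_k$ equals the reference state at distance $p_k$ on a path graph. Lemma~\ref{lem:dual} and the result for trees give $\bar M_{ij}\ge2/\varepsilon_L$.

Finally, $\theta(a,a+2)=\max_s(\varrho_{a+1}+\varrho_{a+2})(s)$ lies between $2\varrho_{a+2}(a+1)$ and $\varrho_{a+1}(a)+\varrho_{a+2}(a+1)$. By Stirling's formula both are asymptotic to $2/\sqrt{2\pi a}$. Summing gives $1/\varepsilon_L\sim\sqrt{8L/\pi}$.
\end{proof}

\section{Numerical Examples}\label{sec:num}
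The numbers below are evaluations of the preceding formulas.

First take $h=12$, $T_s=5$, $\gamma=2$ and $u^\pm=0.03$, as in the simulation of~\cite{HZM}. Let $\zeta=1$ and $L=12$, with initial errors in $[0,12]$. For $q=3$, condition~\eqref{eq:old} gives $t_s\approx3.1445$, the value reported there. At $t_s=2.16$ we already have $\tau_s>19$ and $\Pi_{11}(\tau_s)<0.0184$. The left side of~\eqref{eq:class} is then below $0.221+0.75<1$, so the protocol can be stopped. The gain at termination drops from about $16.0$ to about $11.2$.

Next take an undirected hop-count tree with one source and $u_c^\pm=\varepsilon$. Here $\zeta=2$, and the condition $m_0>0$ of~\cite{HZM} reads $\varepsilon<1/(L+1)$. For $L=12$ this allows amplitudes up to about $0.077$, whereas the exact threshold is $\varepsilon_{12}\approx0.18$. The ratio of the two grows like $\sqrt{\pi L/8}$.

\section{Conclusion}\label{sec:con}
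We found the disturbance threshold for early termination of DBMC on each graph. For overestimated initial states, we also found the exact set of termination times that are safe on all graphs with given parameters. Three questions remain. Theorem~\ref{thm:main} does not decide the case $m=0$. The time given by~\eqref{eq:time} need not be the earliest safe one on a particular graph. When shortest paths are tied, we have bounds on~\eqref{eq:M} but no efficient algorithm for evaluating it.

\appendix

\textbf{Proof of Lemma~\ref{lem:track}:}
Put $\delta=e-z$. By~\eqref{eq:e} and~\eqref{eq:z},
\begin{equation}
\delta_i'=-\delta_i+\min_{j\in\mathcal N_i}\{\delta_j+r_{ij}-A_{ij}\},\quad i\in S_2,
\label{eq:delta}
\end{equation}
with $\delta(0)=e(0)$ and $\delta_i\equiv0$ on $S_1$. The term $r_{ij}-A_{ij}$ is at least $m$ on false edges and nonnegative on true edges. At each time it vanishes for some $j\in\mathcal P_i$, and this $j$ has $\Pi_{d_j}\le\Pi_{d_i-1}$. Hence $(\chi^+\Pi_{d_i})_i$ is a supersolution of~\eqref{eq:delta}, which proves the upper bound.

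For the lower bound, let $N_\tau$ be a Poisson variable of mean $\tau$. Put $\psi_0=0$, and for $1\le d\le L$ put
\[
b_d(n)=\Big(\chi^--m\Big\lfloor\frac{n+L-d}{L}\Big\rfloor\Big)_+,\quad
\psi_d(\tau)=\EE\, b_d(N_\tau).
\]
Then $\psi_d(0)=\chi^-$ and $\psi_d'+\psi_d=\EE\,b_d(N_\tau+1)\ge0$. From the definition,
\begin{align*}
b_d(n+1)&\ge b_k(n) &&\text{for }1\le k<d,\\
b_d(n+1)&\ge b_k(n)-m &&\text{for }1\le k\le L .
\end{align*}
It follows that
\[
\psi_{d_i}'+\psi_{d_i}\ge\psi_{d_j}-(r_{ij}-A_{ij})\quad\text{for all }j\in\mathcal N_i .
\]
Here we use nonnegativity if $j\in S_1$, the first inequality on the other true edges, and the second on the other false edges. Thus $(-\psi_{d_i})_i$ is a subsolution of~\eqref{eq:delta}. Since $b_d\le\chi^-$ and $b_d(n)=0$ for $n\ge\kappa$, we have $\psi_d\le\chi^-\Pi_\kappa$. This proves~\eqref{eq:track}.

Finally, let $(i,j)$ be false and let $k\in\mathcal P_i$ attain $y_i(\tau_s)$. Since $d_k\le L-1$, at time $\tau_s$ we have
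\begin{multline*}
(x_j+w_{ij}+u_{ij})-(x_k+w_{ik}+u_{ik})\\
=r_{ij}-A_{ij}+\delta_j-\delta_k\ge m-\chi^-\Pi_\kappa-\chi^+\Pi_{L-1}.
\end{multline*}
Under~\eqref{eq:time} this is positive, so $j$ is not a current parent. \hfill$\square$

\medskip
\textbf{Proof of Lemma~\ref{lem:dual}:}
Apply Definition~\ref{def:flow} to the nodes in order of decreasing $d_k$. This shows that all flows satisfy
\begin{equation}
0\le f_c(s)\le C_G(1+s)^Le^{-s},
\label{eq:dom}
\end{equation}
with a constant $C_G$ depending only on $G$.

\emph{Step 1: a formula for $z$.} We claim that
\begin{equation}
\sum_k\alpha_kz_k(\tau)=\min_f\sum_{c\in E_0}\int_0^\tau f_c(s)\,u_c(\tau-s)\dd s,
\label{eq:rep}
\end{equation}
where $f$ ranges over flows from $\alpha$. Given $f$, put $H(s)=\sum_{k\in S_2}\nu_k(s)z_k(\tau-s)$. Then $H(0)$ is the left side of~\eqref{eq:rep} and $H(\tau)=0$. We have $\nu_k'=-\nu_k+\sum_nf_{nk}$, and $z$ vanishes on $S_1$. So for almost every $s$,
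\begin{align*}
H'(s)&=\sum_{(k,l)\in E_0}f_{kl}(s)\,\big[z_l(\tau-s)-y_k(\tau-s)\big]\\
&\ge-\sum_{(k,l)\in E_0}f_{kl}(s)\,u_{kl}(\tau-s).
\end{align*}
Integration gives ``$\le$'' in~\eqref{eq:rep}. Equality holds if, for $s\le\tau$, each $k$ sends all of $\nu_k(s)$ to the minimizer of least index in $y_k(\tau-s)$. For $s>\tau$ use any fixed true parent. This rule is measurable and defines a flow recursively in order of decreasing $d_k$.

\emph{Step 2: the upper bound.} Fix $u$ and $\tau$, and let $g$ attain~\eqref{eq:rep} for $z_j(\tau)$. For any $(\alpha,f)$ as in~\eqref{eq:M}, we have $y_i\le\sum_k\alpha_k(z_k+u^+_{ik})$. Hence
\begin{align*}
A_{ij}(\tau)&\le u_{ij}^-+\sum_k\alpha_ku_{ik}^+\\
&\quad+\sum_c\int_0^\tau(f_c-g_c)(s)\,u_c(\tau-s)\dd s\\
&\le u_{ij}^-+C(\alpha,f,g).
\end{align*}
Taking the infimum over $(\alpha,f)$ gives $A_{ij}(\tau)\le M_{ij}$.

\emph{Step 3: the lower bound.} Fix a flow $g$ from $j$ and $\beta>0$. Let $U$ be the set of $v\in L^\infty([0,\infty))^{E_0}$ with $-u_c^-\le v_c\le u_c^+$. It is convex and weak* compact. The pairs $(\alpha,f)$ form a convex subset of $\mathbb R^{\mathcal P_i}\times(L^1)^{E_0}$. Define
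\[
J(\alpha,f;v)=\sum_k\alpha_ku^+_{ik}+\sum_c\int_0^\infty(f_c-g_c)\,v_c\dd s ,
\]
so that $C(\alpha,f,g)=\max_{v\in U}J$. By Sion's theorem~\cite{Sion}, supremum and infimum can be exchanged for a function that is affine and continuous in each argument on a product of two convex sets, one of them compact. So some $v\in U$ satisfies
\begin{equation}
\inf_{\alpha,f}J(\alpha,f;v)>\inf_{\alpha,f}C(\alpha,f,g)-\beta .
\label{eq:sion}
\end{equation}

By~\eqref{eq:dom}, the left side is continuous in $v$ for the $L^1$ norm with weight $(1+s)^Le^{-s}$. Approximate $v$ in this norm by continuous functions of compact support, truncate them to the allowed intervals, and modify them near $s=0$. We may thus assume in~\eqref{eq:sion} that $v$ is continuous, that $v(s)=0$ for all $s\ge\tau$ with some $\tau>0$, and that $v_{ik}(0)=u^+_{ik}$ for $k\in\mathcal P_i$.

Set $u_c(\sigma)=v_c((\tau-\sigma)_+)$ on true edges, $u_{ij}(\sigma)=-u^-_{ij}\min\{\sigma/\tau,1\}$, and $u_c=0$ on the remaining edges. This disturbance is admissible and $u(0)=0$. By~\eqref{eq:rep},
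\[
y_i(\tau)=\min_{\alpha,f}\Big[\sum_k\alpha_ku^+_{ik}+\sum_c\int_0^\infty f_cv_c\dd s\Big]
\]
and $z_j(\tau)\le\sum_c\int_0^\infty g_cv_c\dd s$. Hence $A_{ij}(\tau)\ge u^-_{ij}+\inf_{\alpha,f}J$. Since $g$ and $\beta$ were arbitrary, \eqref{eq:sion} finishes the proof. \hfill$\square$

\medskip
\textbf{Proof of Lemma~\ref{lem:speed}:}
Extend $u$, $z$ and $y$ by zero to negative times. Let $\xi,\bar\xi$ be independent exponential variables of mean $1$. By~\eqref{eq:z}, for $i\in S_2$ and all real $\sigma$,
\begin{equation}
z_i(\sigma)=\EE\,y_i(\sigma-\xi).
\label{eq:mean}
\end{equation}
For $s\ge0$ we also have $z_i(\sigma+s)=e^{-s}z_i(\sigma)+\EE[\mathbf 1_{\bar\xi<s}\,y_i(\sigma+s-\bar\xi)]$. Therefore
\begin{multline}
z_i(\sigma+s)-z_i(\sigma)\\
=\EE\big[\mathbf 1_{\bar\xi<s}\big(y_i(\sigma+s-\bar\xi)-y_i(\sigma-\xi)\big)\big].
\label{eq:incr}
\end{multline}
Define $\Omega_0=0$ and
\[
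\Omega_d(s)=2\varepsilon+\EE\big[\mathbf 1_{\bar\xi<s}\,\Omega_{d-1}(s-\bar\xi+\xi)\big].
\]
Between two times, $y_i$ changes by at most $2\varepsilon$ plus the largest change of $z_k$ over $k\in\mathcal P_i$. Induction on $d$, using~\eqref{eq:incr}, gives
\[
|y_i(\sigma+s)-y_i(\sigma)|\le\Omega_d(s)\quad\text{whenever }1\le d_i\le d .
\]
By~\eqref{eq:mean}, $|z_i'|=|y_i-z_i|\le\EE\,\Omega_L(\xi)$.

Let $(R_n)$ be the random walk whose steps are independent copies of $\xi-\bar\xi$. Unrolling the recursion gives
\[
\EE\,\Omega_L(\xi)=2\varepsilon\sum_{n=0}^{L-1}\PP(R_1>0,\dots,R_n>0).
\]
For a walk with continuous symmetric steps, this probability equals $\binom{2n}{n}4^{-n}$ by Sparre Andersen's theorem~\cite[Ch.~XII]{Fel}. The sum is therefore $2L\binom{2L}{L}4^{-L}\le2\sqrt{L/\pi}$. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{thm:sqrt}(ii):}
Fix $u$, $\tau$ and a false edge $(i,j)$, and write $r=r_{ij}\ge1$ and $\Delta=\Delta_{ij}$. We keep the extension to negative times, so each $z_k$ is $K$-Lipschitz on $\mathbb R$. Call a node \emph{marked} if it is a source or lies on a shortest path of $i$.

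Build a random shortest path of $j$ as follows. Let $k_0=j$. While $k_n\in S_2$, let $k_{n+1}$ be the minimizer of least index in $y_{k_n}(\tau-\Gamma_{n+1})$. Let $B$ be the first $n$ for which $k_n$ is marked. It is a bounded stopping time for $(\xi_n)$. Since weights equal $1$,
\[
a:=p_i-p_{k_B}=B+1-r\ge0 .
\]
Let $Q$ be the resulting detour and $P$ any shortest path of $i$. The first $B+1$ edges of $Q$ are not on $P$, and $|Q|-|P|=r$. So $|Q\setminus P|\ge B+1$ and $|P\setminus Q|\ge a$, which gives
\begin{equation}
a+B+1\le\Delta .
\label{eq:merge}
\end{equation}

By~\eqref{eq:mean}, the sequence $z_{k_n}(\tau-\Gamma_n)-\varepsilon n$, stopped at $B$, is a supermartingale. Optional stopping also gives $\EE(\Gamma_B-B)^2=\EE B$. With the Lipschitz bound, we obtain
\begin{multline}
z_j(\tau)+u_{ij}(\tau)\\
\ge\EE\big[z_{k_B}(\tau-B)-\varepsilon(B+1)\big]-K\sqrt{\EE B}.
\label{eq:low}
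\end{multline}

Next, every fixed marked node $k$, with $a_k=p_i-p_k$, satisfies
\begin{equation}
y_i(\tau)\le z_k(\tau-a_k+1-r)+\varepsilon a_k+K(r+\sqrt{a_k}).
\label{eq:up}
\end{equation}
If $a_k=0$, then $k=i$, and~\eqref{eq:up} follows from $y_i\le z_i+K$ and the Lipschitz bound. If $a_k\ge1$, follow a fixed path of true edges from $i$ to $k$, or to any source if $k\in S_1$. Repeated use of~\eqref{eq:mean} gives $y_i(\tau)\le\EE z_k(\tau-\Gamma_{a_k-1})+\varepsilon a_k$. Then~\eqref{eq:up} follows from $\EE|\Gamma_n-n|\le\sqrt n$.

Inequality~\eqref{eq:up} is deterministic, so we may put $k=k_B$ and take expectations. Subtracting~\eqref{eq:low} and using~\eqref{eq:merge} yields
\begin{align*}
A_{ij}(\tau)&\le\varepsilon\Delta+K\big(r+\sqrt{\EE a}+\sqrt{\EE B}\big)\\
&\le\varepsilon\Delta+K\big(r+\sqrt{2\Delta}\big).
\end{align*}
The ratio $\rho=\Delta/r$ satisfies $1\le\rho\le3L$ and $\rho\le1/\est$. By Lemma~\ref{lem:dual},
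\begin{align*}
\frac{\bar M_{ij}}{r}&\le\rho+4\sqrt{L/\pi}\,\big(1+\sqrt{2\rho}\big)\\
&\le\Big(\sqrt3+\frac{4(1+\sqrt2)}{\sqrt\pi}\Big)\sqrt{L\rho}\le8\sqrt{L/\est}.
\end{align*}
This holds for every false edge, which proves the claim. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{thm:tight}(ii):}
All chains below are directed and have no interior nodes in common. Join each of two nodes $o_+,o_-$ to a source by a chain of $\ell$ edges. Join $i$ to each of $o_\pm$ by a chain of $n$ edges. Join $j$ by a chain of $n-1$ edges to a node that has an edge to each of $o_\pm$. Finally add $(i,j)$. It is the only false edge, and $r_{ij}=1$, $\Delta_{ij}=2n+1$, $L=n+\ell$.

We bound $\bar M_{ij}$ from below using Lemma~\ref{lem:dual}. Let $\omega=\ell^{-1/2}$. On the $k$th edge after $o_\pm$ use the disturbance $\pm\sin(\omega\tau+k\arctan\omega)$, and use zero on all other edges. The transfer function from that edge to $z_{o_\pm}$ is $(1+s)^{-k}$. So, as $\tau\to\infty$, we have $z_{o_\pm}(\tau)=\pm R\sin\omega\tau+o(1)$, where
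\[
R=\sum_{k=1}^\ell(1+1/\ell)^{-k/2}\ge\ell/\sqrt e .
\]
By~\eqref{eq:mean},
\begin{align*}
y_i(\tau)&=-R\,\big|\EE\sin\omega(\tau-\Gamma_{n-1})\big|+o(1),\\
z_j(\tau)&=-R\;\EE\big|\sin\omega(\tau-\Gamma_n)\big|+o(1).
\end{align*}
The first expectation is a sinusoid in $\tau$, so it has arbitrarily large zeros.

For the second, Stirling's bound gives $\varrho_n\le n^{-1/2}$. Hence $X=\omega(\tau-\Gamma_n)$ has a unimodal density bounded by $\sqrt{\ell/n}$. The values of a unimodal density on a grid of spacing $\pi$ sum to at most its maximum plus $1/\pi$. So $X$ modulo $\pi$ has density at most $\beta=(1+1/\pi)\sqrt{\ell/n}$. The distance $Y$ from $X$ to $\pi\mathbb Z$ then has density at most $2\beta$, so $\EE Y\ge1/(4\beta)$. Consequently, for every $\tau$,
\[
\EE|\sin X|\ge\frac2\pi\,\EE Y\ge\frac{\sqrt{n/\ell}}{2\pi+2}.
\]
Letting $\tau\to\infty$ along the zeros above gives
\[
\bar M_{ij}\ge\frac{\sqrt{n\ell}}{(2\pi+2)\sqrt e}\ge\frac{\sqrt{n\ell}}{14}.
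\]
Since $L/\est=(n+\ell)(2n+1)\le6n\ell$, we conclude that $\edyn\le14\sqrt6\,\sqrt{\est/L}\le35\sqrt{\est/L}$. \hfill$\square$

\end{document}
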